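# Reconstruction on trees: How far can the second eigenvalue be beaten?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symbol is broadcast from the root of the $d$-ary tree through independent copies of an ergodic channel $M$. Mossel showed that for two-symbol channels and ferromagnetic Potts channels, reconstruction can be possible as soon as $d\lambda_2(M)>1$, and is impossible when $d|\lambda_2(M)|\le1$. We ask how small the second eigenvalue can be for an arbitrary reversible channel on at most $q$ symbols which allows reconstruction. Up to absolute constant factors, and for all $d,q\ge2$, the answer is
$$\min\Big\{\frac1d,\ \frac{(qd)^{1/(2d)}-1}{\sqrt q}\Big\}.$$
On the binary tree this is of order $q^{-1/4}$. The product $d|\lambda_2|$ can tend to zero exactly when $q/(\log d)^2\to\infty$. The lower bound makes no assumption on the stationary distribution. For channels with a symmetric matrix, the answer is of order $\sqrt{(q^{1/d}-1)/q}$. We also construct a non-reversible channel with $\lambda_2=0$ which allows reconstruction on the binary tree.

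*Keywords:* Tree, Markov chain, Reconstruction, Second eigenvalue, Entropy.

## 1 Introduction

### 1.1 Definitions

A **channel** is an irreducible aperiodic stochastic matrix $M$ on a finite alphabet $\mathcal A$. Its stationary distribution is denoted by $\pi$, and $\lambda_2(M)$ is an eigenvalue of second largest modulus. Let $\Pi$ be the matrix with all rows equal to $\pi$, and let $s_2(M)$ be the norm of $M-\Pi$ on $L^2(\pi)$. If $M$ is reversible, then $s_2(M)=|\lambda_2(M)|$.

Every vertex $v$ of the $d$-ary tree $T_d$ carries a symbol $\sigma_v$. The children of $v$ draw their symbols independently from $M(\sigma_v,\cdot)$. Write $\mathbf P_n^x$ for the law of the symbols at level $n$ when the root carries $x$.

**Definition 1** *The channel $M$ is* **solvable** *on $T_d$ if, for some $x,y\in\mathcal A$, the total variation distance between $\mathbf P_n^x$ and $\mathbf P_n^y$ does not tend to $0$.*

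**Definition 2** *For $d,q\ge2$, let $\lambda_{\rm rev}(d,q)$ be the infimum of $|\lambda_2(M)|$ over reversible channels on at most $q$ symbols which are solvable on $T_d$. Let $\lambda_{\rm sym}(d,q)$ be the same infimum over channels whose matrix is symmetric.*

The letter $C$ denotes an absolute constant, which may change from line to line. The sign $\asymp$ means equality up to absolute constant factors.

### 1.2 Known bounds

**Theorem A (Kesten and Stigum [5])** *If $d|\lambda_2(M)|^2>1$, then $M$ is solvable on $T_d$.*

This is the correct threshold if one observes only the counts of the symbols [8], or a very noisy copy of the boundary [4]. With the full boundary one can do better.

**Theorem B (Mossel [7])** *If $1/d<\lambda<1$, then some two-symbol channel with $\lambda_2=\lambda$ is solvable on $T_d$. So is the Potts channel with $\lambda_2=\lambda$ on sufficiently many symbols. Two-symbol channels and ferromagnetic Potts channels are unsolvable when $d|\lambda_2|\le1$.*

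Mossel asked whether the last assertion holds for every channel, and refuted it with a channel which has $\lambda_2=0$ and is solvable for $d\ge1000$. Mossel and Peres [8] gave further examples for large $d$. They noted that such examples cannot be reversible, since a reversible channel with $\lambda_2=0$ has identical rows. It is therefore natural to ask what replaces the bound $d|\lambda_2|\le1$ for reversible channels.

The later sharp results known to us concern particular families, such as Potts channels [13] and colourings [12]. For general channels, Formentin and Külske [2] and Gu and Polyanskiy [3] proved unsolvability when the channel contracts an entropy relative to $\pi$ by a factor smaller than $1/d$. Combined with a comparison of Makur and Zheng [6], the criterion of [3] shows that a reversible channel is unsolvable if $d\lambda_2^2<\min_x\pi_x$. Since $\min_x\pi_x$ may be arbitrarily small, this gives no bound on $\lambda_{\rm rev}$.

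### 1.3 Main results

Put
$$\Lambda(d,q)=\min\Big\{\frac1d,\ \frac{(qd)^{1/(2d)}-1}{\sqrt q}\Big\}.$$

**Theorem 1** *There is an absolute constant $c>0$ such that, for all $d,q\ge2$, every channel on at most $q$ symbols with $s_2(M)\le c\Lambda(d,q)$ is unsolvable on $T_d$.*

**Theorem 2** *For all $d,q\ge2$ there is a reversible channel on at most $q$ symbols which is solvable on $T_d$ and has $|\lambda_2(M)|\le C\Lambda(d,q)$.*

Thus $\lambda_{\rm rev}(d,q)\asymp\Lambda(d,q)$. Three consequences can be read off the formula.

- For fixed $d$ and large $q$, we have $\lambda_{\rm rev}(d,q)\asymp q^{-(d-1)/(2d)}$.
- We have $\inf_d d\,\lambda_{\rm rev}(d,q)\asymp(\log q)/\sqrt q$. This order is attained at $d\asymp\log q$.
- Along any sequence of pairs $(d,q)$, we have $d\,\lambda_{\rm rev}(d,q)\to0$ if and only if $q/(\log d)^2\to\infty$. The two-symbol channels of Theorem B are optimal up to a constant factor among all reversible channels on at most $(\log d)^2$ symbols.

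The answer changes if the stationary distribution has to be uniform.

**Theorem 3** *For all $d,q\ge2$,*
$$\frac{q^{1/d}-1}{q}\ \le\ \lambda_{\rm sym}(d,q)^2\ \le\ C\,\frac{q^{1/d}-1}{q}.$$
*For each fixed $d\ge3$ we also have $\liminf_{q\to\infty}q^{1-1/d}\lambda_{\rm sym}(d,q)^2\le(9d)^{1/d}$. Hence the lower bound cannot be multiplied by any absolute constant larger than $1$.*

Our construction also lowers the degree in Mossel's counterexample from $1000$ to $2$, at the price of a larger alphabet.

**Proposition 4** *Some channel with $\lambda_2(M)=0$ is solvable on $T_d$ for every $d\ge2$.*

Theorem 1 is proved in Section 2, Theorem 2 and Proposition 4 in Section 3, and Theorem 3 in Section 4.

## 2 Weighted entropy methods

Rare symbols are the main difficulty in Theorem 1. Consider the chain on three symbols with
$$M(1,2)=1,\quad M(2,1)=\epsilon=1-M(2,3),\quad M(3,2)=\eta=1-M(3,3).$$
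It is reversible. As $\eta\to0$ we have $|\lambda_2|\to\sqrt\epsilon$, while the relative entropies with respect to $\pi$ of the point masses at $1$ and $2$ have ratio tending to $1$. So a small eigenvalue does not force entropy to contract. We will use a second entropy, which gives more weight to rare symbols.

We start with notation. Matrices act on functions on $\mathcal A$, and $D=M-\Pi$. We write $\pi[f]$ for the mean of $f$. Norms $\|\cdot\|$ and adjoints refer to $L^2(\pi)$. An operator $N$ has **kernel** $w$ if $Nf(x)=\sum_y\pi_yw(x,y)f(y)$. Its norm is then the spectral norm of the matrix $\sqrt{\pi_x\pi_y}\,w(x,y)$, and $|N|$ denotes the operator with kernel $|w|$.

Let $\phi(z)=z\log z-z+1$ and $\Psi(z)=|z|\log(1+2|z|)$. The function $\Psi$ is even and convex, and
$$\phi(1+z)\le\Psi(z)\le C\phi(1+z)\quad\text{for }z\ge-1, \tag{1}$$
$$\Psi(z)\le2z^2\ \text{ for all }z,\qquad z^2\le B\Psi(z)\ \text{ for }|z|\le B,\ B\ge1. \tag{2}$$
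For a weight $t:\mathcal A\to[1,\infty)$ put
$$\langle h\rangle_t=\pi[t\,\Psi(h)].$$
Since $\Psi(z)/z^2$ decreases in $|z|$, the function $\sqrt\Psi$ is subadditive. Hence $h\mapsto\langle h\rangle_t^{1/2}$ satisfies the triangle inequality. Also,
$$Z\langle h/Z\rangle_t\le2\langle h\rangle_t\quad\text{for }Z\ge1/2. \tag{3}$$

Call $h$ a **deviation** if $h\ge-1$ and $\pi[h]=0$. In this case $\pi[h_+]\le1$, $|h(x)|\le1/\pi_x$, and $Dh$ is again a deviation. Let $\mathbf P_n=\sum_x\pi_x\mathbf P_n^x$. Draw $\omega$ from $\mathbf P_n$ and define the random deviation
$$h_n(x)=\mathbf P_n^x(\omega)/\mathbf P_n(\omega)-1.$$
Note that $\mathbf Eh_n(x)=0$. Put
$$I_n=\mathbf E\,\pi[\phi(1+h_n)],\qquad J_n=\mathbf E\langle h_n\rangle_t,\qquad G_n=\mathbf E\langle Dh_n\rangle_t.$$
Here $I_n$ is the mutual information between a stationary root and level $n$, and $I_n\le J_n$. By Pinsker's inequality, $M$ is unsolvable if $I_n\to0$.

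Let $h^{(1)},\dots,h^{(d)}$ be independent copies of $h_n$, and set
$$g_i=Dh^{(i)},\qquad F=\prod_{i=1}^d(1+g_i),\qquad Z=\pi[F].$$
Then $F(x)$ and $Z$ are the densities of $\mathbf P^x_{n+1}$ and $\mathbf P_{n+1}$ with respect to $\mathbf P_n^{\otimes d}$. So for every functional $\Theta$,
$$\mathbf E\,\Theta(h_{n+1})=\mathbf E\big[Z\,\Theta(F/Z-1);\,Z>0\big]. \tag{4}$$

**Lemma 5** *Suppose that $t\ge1$ and $\|t\|\le4$. Then*
$$I_{n+1}\le d\,\mathbf E\,\pi[\phi(1+Dh_n)],\qquad J_{n+1}\le CdG_n,\qquad \mathbf E\Psi(Z-1)\le CdG_n.$$

**Proof:** Relative entropy is additive over products, so $\mathbf E\phi(F(x))=d\,\mathbf E\phi(1+g_1(x))$. The first inequality, which is standard, follows from (4) and the identity $Z\pi[\phi(F/Z)]=\pi[\phi(F)]-\phi(Z)$.

By (1) we also have $\mathbf E\langle F-1\rangle_t\le CdG_n$. Jensen's inequality gives $\Psi(Z-1)\le\langle F-1\rangle_t$, which proves the third inequality. For the second it suffices to show that
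$$Z\langle F/Z-1\rangle_t\le C\langle F-1\rangle_t. \tag{5}$$
If $Z\ge1/2$, apply (3) and the triangle inequality to $F-Z=(F-1)-(Z-1)$, using $\pi[t]\le4$.

If $0<Z<1/2$, use $Z\phi(F/Z)\le\phi(F)+F\log(1/Z)$. The symbols with $t\le Z^{-1/2}$ contribute at most $\sqrt Z\log(1/Z)\le1$ to $\pi[tF]\log(1/Z)$. On the other symbols, Young's inequality gives
$$F\log(1/Z)\le2F\log t\le2\phi(F)+2t.$$
So the left side of (5) is at most $C\langle F-1\rangle_t+C$. This proves (5), because in this case $\langle F-1\rangle_t\ge\Psi(1/2)$. $\square$

For the rest of this section let $|\mathcal A|\le q$, and let $\lambda>0$ satisfy
$$s_2(M)\le\lambda\le\min\{1/d,\ q^{-1/4},\ 2^{-100}\}. \tag{6}$$
We use the parameters
$$L=\log\frac1\lambda,\quad H=\lambda^{-1/100},\quad \kappa=\lambda\sqrt q,\quad a=2\log_+\kappa,\quad \delta=\lambda+\frac{\min(1,\kappa)}L.$$
Note that $H\ge2$ and $a\le\log q\le4L$.

As in the tightening of defective logarithmic Sobolev inequalities (see [11]), we treat small and large values separately. The **large part** of a deviation $h$ is $h1_{\{h>H\}}$, and the remainder is its **small part**. Call $b$ a **spike** if it takes values in $\{0\}\cup[H,\infty)$ and $\pi[b]\le1$. The large part of a deviation is a spike. The next lemma uses the positivity of transition probabilities, in addition to the bound on the norm.

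**Lemma 6** *Let $\mu\in\{\lambda,\lambda^2\}$ and $\chi=\max(1,q\mu^2)$. Suppose that $N$ has kernel $w\ge-2$, that $N1=0$, and that $\|N\|\le\mu$. Then there is an operator $K$ with nonnegative kernel such that*
$$\|K\|\le C\Big(\mu+\frac{\min(1,\mu\sqrt q)}L\Big),$$
*and such that every spike $b$ satisfies, pointwise,*
$$\Psi(Nb)\le C\,K\Psi(b)+C\,\frac{\log\chi}L\,|N|\Psi(b).$$

**Proof:** Let $K$ have kernel $k=|w|\min\{1,L^{-1}\log(1+|w|/\chi)\}$. Fix $x$ and write $Nb(x)=S_1+S_2$, where $S_1$ is the sum over those $y$ with $\log(1+|w(x,y)|/\chi)\le L$.

For these $y$ we have $\Psi(w)\le2|w|\log\chi+2Lk$. Jensen's inequality with the weights $\pi_yb(y)$, whose sum is at most $1$, gives
$$\Psi(S_1)\le\sum_y\pi_yb(y)\big(2|w(x,y)|\log\chi+2Lk(x,y)\big).$$
Here $b\le100\Psi(b)/L$. For the other $y$ we have $k=|w|$. Since $|w|\le w+4$ and $N1=0$, the weights $\pi_y|w(x,y)|/4$ have sum at most $1$. Jensen's inequality and $\Psi(4b)\le16\Psi(b)$ give $\Psi(S_2)\le4K\Psi(b)(x)$. The pointwise bound follows.

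To bound the norm, put $\tau=\mu/\sqrt{q\chi}$, so that $0\le\log(1/\tau)\le6L$. Define
$$\tilde\pi_x=\max(\pi_x,\tau^2e^{-2L}),\qquad m(x,y)=\log_+\frac{\tau}{\sqrt{\tilde\pi_x\tilde\pi_y}}.$$
Then $m(x,y)\ge\min\{L,\log_+(\tau/\sqrt{\pi_x\pi_y})\}$. The inequality $\log(1+uv)\le u+\log_+v$, for $u,v\ge0$, yields
$$Lk\le\frac{w^2\sqrt{\pi_x\pi_y}}{\chi\tau}+|w|m\le\frac{w^2\sqrt{\pi_x\pi_y}}{\chi\tau}+\frac{4\tau}{\sqrt{\pi_x\pi_y}}+wm.$$
As $k\ge0$, it suffices to bound the norms of the three kernels on the right.

The matrix $\pi_x\pi_yw^2$ has row and column sums at most $\mu^2$, so the first norm is at most $\mu^2/(\chi\tau)$. The second is at most $4q\tau$. Both are at most $4\mu\sqrt{q/\chi}=4\min(1,\mu\sqrt q)$. Finally,
$$m(x,y)=\int_{-L}^{7L}1\{r<-\log\sqrt{\tilde\pi_x}\}\;1\{r>\log(\sqrt{\tilde\pi_y}/\tau)\}\,dr.$$
Restricting a kernel to a rectangle does not increase its norm, so the third norm is at most $8L\mu$. $\square$

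The weight is obtained from a fixed point equation.

**Lemma 7** *Let $K_1,K_2$ have nonnegative kernels and norms at most $\nu_1,\nu_2>0$. There is a function $t$ with $\|t\|\le4$ such that, pointwise,*
$$t\ge1+(q\pi)^{-1/2},\qquad K_i^*t\le8\nu_it,\qquad M^*t\le4+8\lambda t, \tag{7}$$
*and such that every function $u$ satisfies*
$$\langle Du\rangle_t\le2\lambda\|u\|^2+40\lambda\langle u\rangle_t. \tag{8}$$

**Proof:** For $t\ge0$ write $t'=(t-1/\lambda)_+$, and consider the increasing continuous map
$$t\ \mapsto\ 1+(q\pi)^{-1/2}+\frac18\Big(\frac{K_1^*t}{\nu_1}+\frac{K_2^*t}{\nu_2}+\frac{(M^*t-4)_+}{\lambda}+\frac{M^*t'}{2\lambda}\Big).$$
Suppose that $\|t\|\le4$. Then $(M^*t-4)_+\le|D^*t|$. Moreover $t'\le\lambda t^2/4$, so $\pi[t']\le4\lambda$ and $\|M^*t'\|\le8\lambda$. Each of the four fractions therefore has norm at most $4$. Since $\|1+(q\pi)^{-1/2}\|\le2$, the image has norm at most $4$.

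The iterates starting from $0$ thus increase to a fixed point $t$. It satisfies (7) and $M^*t'\le16\lambda t$.

For (8) use $t\le1/\lambda+t'$. We have $\lambda^{-1}\pi[\Psi(Du)]\le2\lambda\|u\|^2$. Also $\Psi(Du)\le2M\Psi(u)+2\pi[\Psi(u)]$, which gives $\pi[t'\Psi(Du)]\le(32+8)\lambda\langle u\rangle_t$. $\square$

We now fix the weight. Let $\mathcal C=\{x:\pi_x\ge H^{-6}\}$ and $N=D1_{\mathcal C}D$, where the indicator acts by multiplication. Entrywise,
$$N\ge-M1_{\mathcal C}\Pi-\Pi1_{\mathcal C}M\ge-2\Pi.$$
So Lemma 6 applies to $D$ with $\mu=\lambda$ and $\log\chi=a$. It also applies to $N$ with $\mu=\lambda^2$ and $\chi=1$. Let $t$ be given by Lemma 7 for the two resulting operators. Using (7), $|D|\le M+\Pi$ and $a\le4L$, we find that every spike $b$ satisfies
$$\langle Db\rangle_t\le C\delta\langle b\rangle_t+C\frac aL\langle b\rangle_1,\qquad \langle Nb\rangle_t\le C\lambda\Big(\lambda+\frac\kappa L\Big)\langle b\rangle_t. \tag{9}$$

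**Lemma 8** *If $q\ge H^4$, then*
$$J_{n+1}\le Cd\Big(\delta J_n+\frac aLI_n\Big),\qquad I_{n+1}\le d\Big(\frac a{\log q}I_n+\frac CLJ_n\Big).$$

It is essential that no constant multiplies $I_n$ in the second inequality. This term determines the exponent of $q$ in Theorem 1.

**Proof:** Let $h$ be a deviation with large part $b$ and small part $u$. By (2) and (8), $\langle Du\rangle_t\le C\lambda H\langle u\rangle_t$. We have $\lambda HL\le C$ and $HL\le100H^2\le100\sqrt q$, so $\lambda H\le C\delta$. The first inequality now follows from (9), (1) and Lemma 5.

For the second, put $g=Mb$, $m=\pi[b]\le1$ and $\beta=\max(1,\lambda^2b)$. Since $Db=g-m$ with $g,m\ge0$, we have $\Psi(Db)\le\Psi(g)+2m$. For all $x,y$,
$$\log(1+2g(x))\le\log(3\beta(y))+\sqrt{g(x)/\beta(y)}.$$
Multiply by $\pi_xM(x,y)b(y)$ and sum to obtain
$$\pi[\Psi(g)]\le\pi[b\log(3\beta)]+\pi\big[\sqrt g\,M(b/\sqrt\beta)\big].$$
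By the Cauchy–Schwarz inequality, the last term is at most
$$\sqrt m\,\big(m+\lambda\|b/\sqrt\beta\|\big)\le\sqrt m\,(m+\sqrt m)\le2m.$$

The function $v\mapsto(v-2L)_+$ is convex and $1$-Lipschitz. It vanishes at $0$ and equals $a$ at $\log q$. Hence, where $b>0$,
$$\log\beta\le\frac a{\log q}\log b+\log_+\frac bq\le\frac a{\log q}\log b+t.$$
The last step uses $b\le1/\pi$ and (7). Since $b\log b\le\phi(1+h)+b$ and $\pi[tb]\le100\langle h\rangle_t/L$, we conclude that
$$\langle Db\rangle_1\le\frac a{\log q}\,\pi[\phi(1+h)]+\frac CL\langle h\rangle_t.$$
In particular $\langle Db\rangle_1\le C\langle h\rangle_t$. By (2), $\langle Du\rangle_1\le2\lambda^2H\langle h\rangle_t$. The triangle inequality gives
$$\langle Dh\rangle_1\le\langle Db\rangle_1+C\lambda\sqrt H\langle h\rangle_t.$$
As $\lambda\sqrt H\le C/L$, the claim follows from (1) and Lemma 5. $\square$

When $q<H^4$, the bound $\lambda H\le C\delta$ may fail. We then follow two levels of the tree. The point is that on common symbols the product $F$ is almost linear in the $g_i$.

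**Lemma 9** *If $q<H^4$, then for $n\ge1$,*
$$G_{n+1}\le C(d\delta+\lambda^{1/3})G_n+C(d\delta)^2G_{n-1}.$$

**Proof:** Here $\kappa<1$ and $a=0$. Outside $\mathcal C$ we have $t\ge H$. So the small part $u$ of a deviation satisfies $\|u1_{\mathcal C^c}\|^2\le\langle u\rangle_t$. By (8) and (9),
$$G_{n+1}\le C\delta J_{n+1}+2U,\qquad\text{where } U=\mathbf E\langle D(1_{\mathcal C}h_{n+1})\rangle_t. \tag{10}$$
On $\mathcal C$ we have $t\le4\pi^{-1/2}\le4H^3$. By (8), every function $v$ therefore satisfies
$$\langle D(1_{\mathcal C}v)\rangle_t\le C\lambda H^3\|1_{\mathcal C}v\|^2. \tag{11}$$
We estimate $U$ by means of (4).

*The nonlinear remainder.* Let $R=F-1-\sum_ig_i$ and $\mathcal B=\{x:\pi_x\ge H^{-22}\}\supset\mathcal C$. Put $r_x=\mathbf Eg_1(x)^2$, and let $w$ be the kernel of $D$. Then $g_1(x)$ is the average of $w(x,\cdot)$ under the probability vector $\pi(1+h^{(1)})$, whose expectation is $\pi$. Jensen's inequality gives
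$$r_x\le\sum_y\pi_yw(x,y)^2\le\lambda^2/\pi_x.$$
By (2) we also have $r_x\le\mathbf E\Psi(g_1(x))/\pi_x$. For $x\in\mathcal B$ it follows that $dr_x\le1$. As the $g_i(x)$ are independent and centered,
$$\mathbf ER(x)^2=\sum_{j\ge2}\binom djr_x^j\le(dr_x)^2\le H^{44}\,\mathbf E\Psi(g_1(x)).$$
Thus
$$\mathbf E\|1_{\mathcal B}R\|^2\le H^{44}G_n. \tag{12}$$

*The event $Z<1/2$.* The variables $X_i=\pi[1_{\mathcal B}g_i]=-\pi[1_{\mathcal B^c}g_i]$ are independent, centered, and bounded by $1$ in absolute value. Since $t\ge H^9$ outside $\mathcal B$, we have $X_i^2\le\Psi(X_i)\le H^{-9}\langle g_i\rangle_t$. Moreover $\pi(\mathcal B)\ge3/4$, so
$$Z\ge\pi[1_{\mathcal B}F]\ge\tfrac34+\sum_iX_i+\pi[1_{\mathcal B}R].$$
Chebyshev's inequality and (12) give $\mathbf P[Z<1/2]\le C(dH^{-9}+H^{44})G_n$.

Every deviation $h$ has $\|1_{\mathcal C}h\|^2\le2H^6$. By (11), the event $Z<1/2$ contributes at most $C(d\lambda+\lambda H^{53})G_n$ to $U$.

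*The event $Z\ge1/2$.* Write
$$D\big(1_{\mathcal C}(F/Z-1)\big)=\frac1Z\sum_iNh^{(i)}+\frac1ZD(1_{\mathcal C}R)-\frac{Z-1}ZD(1_{\mathcal C}).$$
By the triangle inequality we may treat the three terms separately. By (3), (11) and (12), the second contributes at most $C\lambda H^{47}G_n$ to $U$. By (8) and Lemma 5, the third contributes at most
$$C\lambda\,\mathbf E\big[(Z-1)^2/Z;\,Z\ge1/2\big]\le C\lambda\,\mathbf E\Psi(Z-1)\le Cd\lambda G_n.$$

For the first term, note that $\Psi''$ is even and decreases in $|z|$. This implies
$$\Psi(y+z)\le\Psi(y)+\Psi'(y)z+2\Psi(z).$$
The variables $Nh^{(i)}(x)$ are independent and centered, so adding them one at a time gives
$$\mathbf E\Big\langle\sum_iNh^{(i)}\Big\rangle_t\le2d\,\mathbf E\langle Nh_n\rangle_t.$$
The large part of $h_n$ is handled by (9). For the small part $u$, (11) and (2) give
$$\langle Nu\rangle_t\le C\lambda H^3\|Du\|^2\le C\lambda^3H^4\langle u\rangle_t\le C\lambda^2\langle u\rangle_t.$$
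By (3), the first term therefore contributes at most $Cd\lambda\delta J_n$.

Altogether $U\le C(d\lambda+\lambda^{1/3})G_n+Cd\lambda\delta J_n$. Substitute this into (10), and use $\lambda\le\delta$ and Lemma 5. $\square$

**Proof of Theorem 1:** Take $\lambda=c\Lambda(d,q)$. Since $\Lambda\le\min(1/d,2q^{-1/4})$, condition (6) holds for small $c$. None of the constants above depends on $c$. The definition of $\Lambda$ gives
$$d\lambda\le c,\qquad 2d\log(1+\kappa/c)\le\log(qd)\le5L. \tag{13}$$
By concavity, $\log(1+\kappa/c)\ge\min(1,\kappa)\log(1/c)$. Hence $d\delta\le c+3/\log(1/c)$, which is as small as we wish.

If $q<H^4$, Lemma 9 gives $G_n\to0$, and so $J_n\to0$. If $q\ge H^4$ and $\kappa\le1$, then $a=0$ and Lemma 8 gives $J_n\to0$.

Suppose finally that $q\ge H^4$ and $\kappa>1$. Then $\delta\le2/L\le8/\log q$. By Lemma 8 there is an absolute constant $C_1\ge1$ such that
$$I_{n+1}\le\frac d{\log q}(aI_n+C_1J_n),\qquad J_{n+1}\le\frac{C_1d}{\log q}(aI_n+J_n).$$
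Consequently $V_n=(a+1)I_n+C_1J_n$ satisfies
$$V_{n+1}\le\frac{d\,(a+1+C_1^2)}{\log q}\,V_n.$$
By (13) and $\log d\le d$, we have $d\,(a+2\log(1/c)-1)\le\log q$. For small $c$ the factor multiplying $V_n$ is therefore less than $1$. In all three cases $I_n\to0$. $\square$

## 3 Recursive reconstruction

We use two families of channels, one for small degrees and one for large degrees.

The noise in the first family is a random point on a projected parabola. The difference properties used below are classical in the theory of Sidon sets and perfect nonlinear functions [9]. Let $\mathbb F$ be the field with $3^m$ elements. Let $V\subset\mathbb F$ be an $\mathbb F_3$-subspace of size $k=3^r$, and let $\Gamma:\mathbb F\to\mathbb F_3^s$ be a linear surjection. The alphabet is the group $\mathcal A=V\times\mathbb F_3^s$. Given an automorphism $A$ of $\mathcal A$, define the channel $M_A$ by
$$x\ \mapsto\ Ax+\xi,\qquad \xi=(v,\Gamma(v^2)),\quad v\text{ uniform in }V.$$
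It is doubly stochastic, and $M_{-I}$ is symmetric.

A character $\psi$ of $\mathcal A$ satisfies
$$M_A\psi=\mathbf E\psi(\xi)\cdot(\psi\circ A). \tag{14}$$
Write a nontrivial character as $\psi(v,y)=e^{2\pi i(\alpha(v)+\beta(y))/3}$, with $\alpha,\beta$ linear. If $\beta=0$, then $\mathbf E\psi(\xi)=0$. Otherwise the bilinear form $\beta\Gamma(uv)$ on $\mathbb F$ is nondegenerate. Expanding $|\mathbf E\psi(\xi)|^2$ bounds it by the fraction of $u\in V$ which are orthogonal to $V$ for this form. Therefore
$$s_2(M_A)^2=\max_{\psi\ne1}|\mathbf E\psi(\xi)|^2\le3^{m-r}/k. \tag{15}$$
This is less than $1$ in the cases below, so $M_A$ is irreducible and aperiodic.

**Lemma 10** *For every $A$, the channel $M_A$ is solvable on $T_d$ in each of the following cases:*

1. *$d\ge3$, $1\le s\le r=m$ and $3^{sd}\ge3d\,|\mathcal A|$.*
2. *$d=2$, $r\ge7$ and $s=m=r+4$.*

**Proof:** Call $x$ compatible with a configuration at level $n$ if $\mathbf P_n^x$ gives it positive probability. Let $a_n(z)$ be the probability under $\mathbf P_n^x$ that $x+z$ is compatible. By translation, this does not depend on $x$. As $a_n(0)=1$, it suffices to keep $a_n(z)$ bounded away from $1$ for $z\ne0$. Note that $a_0=1_{\{0\}}$.

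Put $p(z)=k\,\mathbf P[\xi'-\xi=z]$, where $\xi'$ is an independent copy of $\xi$. Then $p(0)=1$ and $\sum_zp(z)=k$. Also
$$p(u,y)=\mathbf P[\Gamma(2uv+u^2)=y].$$
For $z\ne0$ this gives $p(z)\le3^{-s}$ in case 1, and $p(z)\le1/k$ in case 2.

If $x+z$ is compatible, then at each child one of the $k$ possible successors of $x+z$ is compatible. The subtrees are independent given $x$, so a union bound gives
$$a_{n+1}(z)\le\big((p*a_n)(Az)\big)^d, \tag{16}$$
where convolution is with respect to counting measure.

In case 1 let $\epsilon=3^{-s}$, and suppose that $a_n\le3\epsilon^d$ away from $0$. Since $k=\epsilon|\mathcal A|$, away from $0$ we have
$$p*a_n\le\epsilon+3k\epsilon^d\le\epsilon(1+1/d).$$
By (16) the bound $3\epsilon^d<1$ passes to $a_{n+1}$.

In case 2 we have $|\mathcal A|=81k^2$ and $k\ge2187$. Put $b_n=a_n-1_{\{0\}}$. We show by induction that
$$\max_z b_n(z)\le36/k^2,\qquad\sum_zb_n(z)\le4.$$
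For $z\ne0$ these bounds give
$$(p*a_n)(z)=p(z)+(p*b_n)(z)\le\frac1k+\frac{36}{k^2}+\frac4k\le\frac6k.$$
This proves the first bound for $b_{n+1}$.

For the second, let $|\cdot|_2$ be the Euclidean norm, so that $|b_n|_2\le12/k$. Convolution with $p$ multiplies constants by $k$. By (15), it has norm at most $81$ on functions of sum zero. Hence
$$|p*b_n|_2\le\frac{4k}{\sqrt{|\mathcal A|}}+81\cdot\frac{12}k\le1.$$
Since $\sum_{z\ne0}p(z)^2\le1$, inequality (16) gives $\sum_zb_{n+1}(z)\le(1+1)^2$. $\square$

**Lemma 11** *For $d\ge2$ and $q\ge3^{18}$, some symmetric channel on at most $q$ symbols is solvable on $T_d$ and has $\lambda_2^2\le Cq^{1/d-1}$.*

**Proof:** Use $M_{-I}$, Lemma 10 and (15). If $d=2$, take the largest $r$ with $3^{2r+4}\le q$. Then $\lambda_2^2\le81/k\le Cq^{-1/2}$.

If $d\ge3$, take $j=\lfloor\log_3q\rfloor$, $s=\lceil(j+\log_3(3d))/d\rceil$ and $r=j-s$. Then $s\le j/3+2\le j/2$, so case 1 applies, and $\lambda_2^2\le3^{s-j}\le Cq^{1/d-1}$. $\square$

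For large degrees we dilute the point–hyperplane channel over $\mathbb F_2$. The decoding is recursive, as in the proof of [8, Theorem 2.1].

**Lemma 12** *Let $q\ge8$. There are channels on at most $q$ symbols, solvable on $T_d$, of the following kinds:*

1. *If $d\ge96\log q$, a symmetric channel with $\lambda_2^2\le C(\log q)/(qd)$.*
2. *If $d\ge600\log(qd)$, a reversible channel with $|\lambda_2|\le C\log(qd)/(d\sqrt q)$.*

**Proof:** Let $j=\lfloor\log_2q\rfloor$ and $\mathcal X=\mathbb F_2^j\setminus\{0\}$. For $x,y\in\mathcal X$ put
$$W(x,y)=(-1)^{x\cdot y},\qquad B(x,y)=\frac{1+W(x,y)}{2^j-2}.$$
The matrix $B$ is symmetric and stochastic. By orthogonality of characters, $|\lambda_2(B)|=2^{j/2}/(2^j-2)\le C/\sqrt q$. Moreover $\sum_yB(x,y)W(x',y)$ equals $1$ if $x'=x$, and is negative otherwise. The uniform average of $W(x',\cdot)$ is $-1/|\mathcal X|$.

Given estimates $\hat y_1,\dots,\hat y_d$ for the children of a vertex, the **score** of $x'\in\mathcal X$ is $\sum_iW(x',\hat y_i)$. At the leaves the estimates are the observed symbols.

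1. Put $\theta^2=96(\log q)/d$ and $M=\theta B+(1-\theta)\Pi$, with $\pi$ uniform on $\mathcal X$. Estimate each vertex by a symbol of largest score, breaking ties uniformly. We claim that the channel from a symbol to its estimate is $\alpha I+(1-\alpha)\Pi$ for some $\alpha\ge1/2$.

   Assume this for the children of a vertex carrying $x$. Their estimates are independent, with law $\alpha\theta B(x,\cdot)+(1-\alpha\theta)\pi$. For $x'\ne x$, the variable $W(x,\hat y_i)-W(x',\hat y_i)$ lies in $[-2,2]$ and has mean at least $\theta/2$. By Hoeffding's inequality the error probability is at most $qe^{-d\theta^2/32}\le1/4$. The construction is invariant under $(x,y)\mapsto(Sx,S^{-\top}y)$ for $S\in GL_j(\mathbb F_2)$, and this group is doubly transitive on $\mathcal X$. So the error probability does not depend on $x$, and all wrong estimates are equally likely. The claim follows by induction.

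2. Add a blank symbol $\ast$. Put $\ell=300\log(qd)$ and $\theta=\ell/d\le1/2$. Every symbol moves to $\ast$ with probability $1-\theta$. For $x,y\in\mathcal X$ let $M(x,y)=\theta B(x,y)$ and $M(\ast,y)=\theta/|\mathcal X|$. This channel is reversible with $\pi=M(\ast,\cdot)$. The matrix $M-\Pi$ equals $\theta(B-1/|\mathcal X|)$ on $\mathcal X\times\mathcal X$ and vanishes elsewhere, so $|\lambda_2(M)|=\theta|\lambda_2(B)|$.

   Set $W(x',\ast)=0$. Output $x'$ if it is the only element of $\mathcal X$ with score at least $\ell/2$, and output $\ast$ otherwise. Assume that each child is estimated wrongly with probability at most $\theta/8$, whatever its symbol. Given the parent, each summand in the score of $x'$ then has second moment at most $2\theta$. Its mean is at least $3\theta/4$ if the parent carries $x'$, and at most $\theta/4$ otherwise. By Bernstein's inequality the parent is estimated wrongly with probability at most $qe^{-\ell/70}\le1/d\le\theta/8$. This completes the induction. $\square$

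**Proof of Theorem 2:** Two-symbol channels are reversible, so Theorem B gives an example with $\lambda_2=3/(2d)$. This covers the first term in $\Lambda$. Since
$$(qd)^{1/(2d)}-1\ge\frac{\log(qd)}{2d},$$
it also covers all $q<3^{18}$.

Let $q\ge3^{18}$. If $d\ge600\log(qd)$, use the same inequality and part 2 of Lemma 12. Otherwise $(qd)^{1/(2d)}\ge e^{1/1200}$. Then $q^{1/(2d)}\le C\big((qd)^{1/(2d)}-1\big)$, and we use Lemma 11. $\square$

**Proof of Proposition 4:** Take case 2 of Lemma 10 with $r=7$. Identify $\mathcal A$ with the additive group of $\mathbb F_{3^{18}}$, and let $A$ be multiplication by a generator of the multiplicative group. Then $\psi\mapsto\psi\circ A$ permutes the nontrivial characters in a single cycle, and $\mathbf E\psi(\xi)=0$ for at least one of them. By (14), $M_A^{|\mathcal A|-1}=\Pi$, so $\lambda_2(M_A)=0$. By Lemma 10 the channel is solvable on $T_2$, and hence on every $T_d$ with $d\ge2$. $\square$

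## 4 Proof of Theorem 3

Here there are no rare symbols, and the lower bound follows from sharp hypercontractivity. The passage from hypercontractivity to entropy goes back to Ahlswede and Gács [1].

**Theorem C (Wolff [14]; see also [10, Theorem 10.18])** *Let $\pi$ be a distribution on a finite set with smallest atom $\alpha\in(0,1/2]$, and put $u=\log((1-\alpha)/\alpha)$. Let $1<p<2$ and $1/p+1/p'=1$. If*
$$\theta^2\le\frac{\sinh(u/p')}{\sinh(u/p)},$$
*where the ratio is read as $p-1$ at $u=0$, then every real function $f$ satisfies*
$$\pi[f]^2+\theta^2\operatorname{Var}_\pi f\le\pi[|f|^p]^{2/p}.$$

**Proof of Theorem 3:** Let $M$ be symmetric on at most $q$ symbols, with $\lambda_2^2\le(q^{1/d}-1)/q$. Then $u\le\log q$. The ratio in Theorem C decreases in $u$, because $z\coth z$ increases. At $u=\log q$ and $p'=2d$ it equals
$$\frac{q^{1/d}-1}{q-q^{1/d-1}}>\lambda_2^2.$$
So for some $p'>2d$ we have $\|Mf\|\le\pi[|f|^p]^{1/p}$ for all $f$.

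Let $f\ge0$ with $\pi[f]=1$, and put $g=Mf$. The probability measure $\pi_xM(x,y)f(y)$ has marginals $\pi g$ and $\pi f$. Applying Jensen's inequality under this measure to the logarithm of $g(x)^{1/2}f(y)^{-1/p'}$ gives
$$\frac12\pi[\phi(g)]-\frac1{p'}\pi[\phi(f)]\le\log\pi\big[\sqrt g\,M(f^{1/p})\big]\le0.$$
The first inequality of Lemma 5 now yields $I_{n+1}\le(2d/p')I_n$. Hence $M$ is unsolvable, which proves the lower bound.

For the upper bound, note that $q^{1/d}-1\ge(\log q)/d$. If $q<3^{18}$, use the binary symmetric channel with $\lambda_2^2=3/(2d)$ and Theorem A. If $q\ge3^{18}$ and $d\ge96\log q$, use part 1 of Lemma 12. In the remaining case $q^{1/d}\le C(q^{1/d}-1)$, and we use Lemma 11.

Finally, fix $d\ge3$. For large $s$ put $j=sd-\lceil\log_3(3d)\rceil$, $r=j-s$ and $q=3^j$. Case 1 of Lemma 10 applies to $M_{-I}$, and (15) gives
$$\lambda_2^2\le3^s/q\le(9dq)^{1/d}/q.$$
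This proves the bound on the lower limit. The last assertion follows because $(9d)^{1/d}\to1$ as $d\to\infty$. $\square$
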